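# Erasure Patterns Do Not Always Suffice for the Wiretapped Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns 1-of-2 string oblivious transfer (OT) with 1-privacy between honest-but-curious users over the binary erasure symmetric broadcast channel. In the known capacity-achieving protocols, the receiver Bob talks about where his erasures are, and at most one bit of what he says depends on the values he received. We ask whether this restriction is harmless, and show that it is not. Suppose that Bob's erasure probability lies in $[\frac12,1)$, that the eavesdropper's lies in $(0,1)$, and that their erasures have a sufficiently weak negative correlation. Then a protocol in which Bob guesses his erased bits beats every protocol in which only $o(n)$ of his public bits depend on received values. We also prove a converse for unrestricted interactive protocols, which identifies exactly the channels on which the upper bound of Pei, Kang and Liu is the capacity. Finally, when Bob's erasure probability is $\frac12$, we find the capacity to first order near independent erasures. With both marginal channels fixed, a small correlation of either sign lowers it.

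## I. Introduction

Oblivious transfer (OT) is a basic primitive of secure computation. Alice holds two strings $K_0,K_1$, and Bob holds a bit $\Theta$. Bob should obtain $K_\Theta$ and nothing about the other string, while Alice should not learn $\Theta$. A noisy channel makes this possible against unbounded adversaries [1].

The best string length per channel use is the OT capacity [2]. Ahlswede and Csiszár [3] determined it for the binary erasure channel. In their protocol, Bob announces a set of received positions and a set of erased positions, in an order given by his choice. Alice uses her inputs on the two sets as one-time pads.

Mishra et al. [4] added an eavesdropper Eve, who has her own erasure channel and hears the public discussion. They found the capacity when the erasures of Bob and Eve are independent. For the degraded channel, they let Bob encrypt his sets with a key made from his received values, and their bounds did not always meet.

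Pei, Kang and Liu [5] allowed any correlation between the two erasure events, and observed that a single secret bit can replace this encryption. They proved an upper bound for all correlations and achieved it for all nonnegative ones. They left the negatively correlated case open.

The optimal protocols in these works share a feature: apart from at most one bit, Bob's messages depend on the channel output only through its erasure pattern. This looks harmless, since the received values are uniform and independent of the pattern. Indeed, the progress from [4] to [5] consisted in removing a dependence on those values. We therefore ask: *can Bob ever gain rate by letting his messages depend on what he received?*

Our contribution is three-fold. First, we show that he can. In our protocol Bob fills some erased positions with random guesses, and Alice learns where the resulting string agrees with her input. She then hides Bob's pattern beside a second, equally plausible one. For this last step we use the linear hash exchange that Koyama and Watanabe [6] introduced for OT without an eavesdropper. Second, we prove a converse that allows such protocols, and all other interactive ones. It determines exactly when the upper bound of [5] is tight. Third, we compute the capacity to first order around independent erasures when Bob's erasure probability is $\frac12$.

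## II. System Model

We use the model of [5]. Each binary input is erased at Bob with probability $\epsilon_1\in(0,1)$. It is erased at Eve with probability $\epsilon_2$ if it is erased at Bob, and with probability $\epsilon_3$ otherwise. This is the binary erasure symmetric broadcast channel (BESBC).

We write $X,Y,Z$ for the length-$n$ sequences of Alice, Bob and Eve. The sets of positions received by Bob and Eve are $\mathcal G$ and $\mathcal T$, with indicators $G_i$ and $T_i$. Given $G_i$, the variable $T_i$ is independent of the users' data and of the other $T_j$. Logarithms are binary, and $h$ is the binary entropy function.

The strings $K_0,K_1\in\{0,1\}^k$ and the bit $\Theta$ are independent and uniform. Alice and Bob have private randomness $M$ and $N$. They may talk publicly before, between and after the channel uses, and Alice may choose her inputs adaptively. With $F$ the transcript, the final views are
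$$V_A=(K_0,K_1,M,X,F),\qquad V_B=(\Theta,N,Y,F),\qquad V_E=(Z,F).$$

**Definition 1.** A rate $R$ is achievable with 1-privacy for honest-but-curious users if there are protocols with $k/n\to R$ for which Bob's error probability in recovering $K_\Theta$ tends to zero, as do
$$I(K_{1-\Theta};V_B),\qquad I(\Theta;V_A),\qquad I(K_0,K_1,\Theta;V_E).$$
The supremum of achievable rates is $C$.

**Definition 2.** In a *pattern protocol*, all but $o(n)$ of Bob's public bits are functions of $\Theta$, $N$, the preceding transcript and his erasure pattern so far. Whether a bit is one of the exceptions is determined by the preceding transcript. Alice is unrestricted. The capacity over pattern protocols is $C_{\rm pat}$.

Throughout, let
$$p=1-\epsilon_1,\qquad a=p\epsilon_3,\qquad d=\epsilon_1\epsilon_2,\qquad \Delta=\epsilon_3-\epsilon_2 .$$
Negative correlation means $\Delta>0$. By [5, Theorems 1 and 2],
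$$C\le\bar C:=\min\left\{a,\ \epsilon_1,\ \tfrac12(a+d)\right\},$$
and a pattern protocol achieves $\bar C$ when $\Delta\le0$.

## III. Capacity Results for Negatively Correlated Erasures

### A. Main Results

For $\Delta>0$, define
$$g^*=\frac{a}{\epsilon_3+\Delta},\qquad R^*=\epsilon_3g^*=a-\Delta g^*=\tfrac12(a+\epsilon_2g^*).\tag{1}$$
Let $\mathcal P$ be the set of channels with
$$0<\epsilon_2<\epsilon_3\qquad\text{and}\qquad \epsilon_1>\frac{\epsilon_3}{3\epsilon_3-\epsilon_2}.$$
The last condition is equivalent to $\epsilon_1>g^*$, and it holds whenever $\epsilon_1\ge\frac12$.

We begin with the converse.

**Theorem 1.** *Every channel in $\mathcal P$ satisfies $C<\bar C$. Moreover, with $\lambda=a+d-2C\ge0$, for all $\delta\in(0,1]$,*
$$C\le R^*+\frac1\delta\left(\lambda+\frac{2\sqrt{2\lambda}}{\epsilon_2}\right)+4\left(\frac{\delta}{\Delta^2}\right)^{1/3}.\tag{2}$$

The proof is in Section III-B. The difficulty is that the transcript may correlate Bob's pattern with $X$, so the pattern cannot be handed to Eve for free. We reveal it only on a sparse random set, and show that this is cheap when $\lambda$ is small.

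For the lower bound, let $\kappa=1-\frac12\log3\approx0.2075$ and
$$\begin{aligned}
I_1&=h\!\left(\tfrac{2\epsilon_2+\epsilon_3}{3}\right)-\tfrac23h(\epsilon_2)-\tfrac13h(\epsilon_3),\\
I_2&=h\!\left(\tfrac{2\epsilon_2+\epsilon_3}{3}\right)-\tfrac13h(\epsilon_2)-\tfrac23h\!\left(\tfrac{\epsilon_2+\epsilon_3}{2}\right).
\end{aligned}$$

**Theorem 2.** *Let $\Delta>0$, and let $g,w\ge0$ satisfy $g+w/3\le p$ and $g+2w/3\le\epsilon_1$. Assume that $w=0$ or $I_1\le\epsilon_3/6$. Then $C\ge\min\{R_0,R_1,R_2,R_3/2\}$, where*
$$\begin{aligned}
R_0&=g+\kappa w, & R_2&=a-\Delta(g+w/6)-wI_2,\\
R_1&=a-wI_1, & R_3&=a+\epsilon_2(g+\kappa w)-wI_1 .
\end{aligned}$$
*For $w=0$, the same lower bound holds for $C_{\rm pat}$.*

The proof is in Section III-C, and we explain the idea here. The term $R_2$ measures Eve's uncertainty about the pad of the unselected string, and $R_3$ measures her uncertainty about both pads. With $w=0$, each unit of $g$ takes $\Delta$ from $R_2$ and adds $\epsilon_2$ to $R_3$. No pattern protocol can make a better exchange.

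The parameter $w$ is the fraction of positions that enter the guessing step. Each unit of $w$ takes $\Delta/6$ and adds $\kappa\epsilon_2$, and $\kappa>1/6$. The excess arises because a position missing from Alice's second pattern is likely to be a wrong guess. Its absence therefore carries information about an erased bit. The price consists of $I_1$ and $I_2$, which are only quadratic in $\Delta$ when $\epsilon_3<1$.

The next theorem answers our question.

**Theorem 3.**

1. *Outside $\mathcal P$, we have $C_{\rm pat}=C=\bar C$. Thus $C=\bar C$ if and only if the channel is not in $\mathcal P$.*
2. *In $\mathcal P$, we have $C_{\rm pat}=R^*$. If in addition $\epsilon_3<1$ and*
$$\Gamma:=\left(\kappa-\tfrac16\right)\epsilon_2\Delta-\Delta I_1-\epsilon_2I_2>0,$$
*then $C_{\rm pat}<C<\bar C$.*
3. *For every $\epsilon_1\in[\frac12,1)$ and $\epsilon_3\in(0,1)$, these strict inequalities hold for all $\epsilon_2<\epsilon_3$ sufficiently close to $\epsilon_3$.*

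**Remark 1.** We compare these results with [5].

1. For $\Delta>0$ and $\epsilon_1\le g^*$, the rate in [5, Corollary 1] already equals $\bar C$, although this is not noted there. Theorem 1 shows that, for $\epsilon_2>0$, no protocol extends this range.
2. For $(\epsilon_1,\epsilon_2,\epsilon_3)=(\frac23,0.45,0.5)$, the bounds of [5] are $0.15\le C\le\frac16$. Here $C_{\rm pat}=5/33<0.15152$, while Theorem 2 with $g=31/120$ and $w=9/40$ gives $C>0.15178$. The gain is numerically small, as is the margin that (2) guarantees below $\bar C$.

### B. Proof of Theorem 1

Fix protocols achieving a rate $R$, and put $\lambda=a+d-2R\ge0$. A *window of density $\delta$* is a random set $\Omega$ that contains each position independently with probability $\delta$, independently of the execution.

By Pinsker's inequality, the laws of $V_A$ under $\Theta=0$ and $\Theta=1$ are $o(1)$ apart in total variation. Such a change of law alters the conditional entropy of an $O(n)$-bit variable by $o(n)$. As in [3], we may therefore switch the value of $\Theta$ in any such entropy that involves only $V_A$ and independent randomness.

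The first lemma is the secret key converse of [7], [8].

**Lemma 1.** *Let each $J_i$ be generated from $(X_i,Y_i,Z_i)$ by a fixed memoryless channel, unseen by the users. Let $c_J$ be the maximum of $I(X_i;Y_i|J_i)$ over input laws. Under $\Theta=\theta$,*
$$I(V_A;V_B|F,J^n)\le nc_J,\qquad H(K_\theta|F,J^n)\le nc_J+o(n).$$

*Proof:* Follow the first quantity through the execution. It starts at zero, and a public message cannot increase it. At channel use $i$, the pair $(Y_i,J_i)$ depends on the past only through $X_i$, which is a function of Alice's view. Hence, for the current views and transcript,
$$I(V_A;V_B,Y_i|F,J^i)\le I(V_A;V_B|F,J^{i-1})+I(X_i;Y_i|J_i).$$
The second claim follows by Fano's inequality. ∎

Taking $J=X$ and switching gives $H(K_0,K_1|X,F)=o(n)$. Taking $J=Z$ gives $c_J=a$. Together with secrecy against Eve, these facts give, under either value of $\Theta$,
$$\begin{aligned}H(X|F,Z)&\ge 2k-o(n)=(a+d-\lambda)n-o(n),\\ H(X|F,Y,Z)&\ge(d-\lambda)n-o(n).\end{aligned}\tag{3}$$

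Let $Z^+$ be $X$ with independent erasures of probability $\epsilon_2$. Lemma 1 and switching give
$$H(K_0|F,Z^+,\Theta=1)\le p\epsilon_2n+o(n).\tag{4}$$
One can simulate $Z^+$ from $(Y,Z)$: keep $Z_i$ when $G_i=0$, and otherwise erase $Y_i$ afresh with probability $\epsilon_2$. Thus, under $\Theta=1$,
$$2k\le I(K_0,K_1;V_B|F,Z)+H(K_0|F,Y,Z)+o(n)\le(a+p\epsilon_2)n+o(n).\tag{5}$$

The next lemma bounds the rate by $R^*$ plus the cost of revealing Bob's pattern on a window.

**Lemma 2.** *Let $\Delta>0$, let $\Omega$ have density $\delta\in(0,1]$, and put $\mathcal I_\theta=I(X;\mathcal G\cap\Omega\,|\,F,\Omega,\Theta=\theta)$. Then*
$$k\le nR^*+\frac{(1-\delta)\lambda n+\mathcal I_0+\mathcal I_1}{\delta}+o(n).$$

*Proof:* Draw $V_A$ from its unconditional law. Given $V_A$, draw independent patterns $\mathcal G^0,\mathcal G^1$, where $\mathcal G^\theta$ has the law of $\mathcal G$ given $V_A$ and $\Theta=\theta$. Use the prior if this law is undefined. The law depends on $V_A$ only through $(X,F)$, because Alice affects Bob only through these variables. Generate $\mathcal T$ from $\mathcal G^1$, and let $V=(F,\mathcal T,X_{\mathcal T})$.

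The laws of $(V_A,\mathcal G^0)$ and $(V_A,\mathcal G^1,\mathcal T)$ are within $o(1)$ of the true laws under $\Theta=0$ and $\Theta=1$, respectively. We treat two cases together:
$$(L,\mathcal S)=(K_0,\ \mathcal G^0)\qquad\text{and}\qquad(L,\mathcal S)=\big((K_0,K_1),\ \mathcal G^0\cup\mathcal G^1\big).$$

We first bound $H(L|V,\Omega,X_{\Omega^c})$ from below. Since $H(X_{\Omega^c}|V,\Omega)\le(1-\delta)(a+d)n+o(n)$, inequality (3) gives
$$H(X_\Omega|V,\Omega,X_{\Omega^c})\ge\delta H(X|V)-(1-\delta)\lambda n-o(n).$$
The chain rule, as in Han's inequality, gives
$$H(X_\Omega|L,V,\Omega,X_{\Omega^c})\le\delta\sum_iH(X_i|L,V,X^{i-1})=\delta H(X|L,V).$$
Subtracting, and using $I(L;X|V)=H(L)-o(n)$, we obtain
$$H(L|V,\Omega,X_{\Omega^c})\ge\delta H(L)-(1-\delta)\lambda n-o(n).\tag{6}$$

For an upper bound, put
$$O=(F,\Omega,\mathcal T\cap\Omega,X_{\mathcal T\cup\Omega^c}),\qquad \Pi=(\mathcal G^0\cap\Omega,\ \mathcal G^1\cap\Omega).$$
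The left side of (6) is at most $H(L|O)\le I(X;\Pi|O)+H(L|O,\Pi)+o(n)$. The first term satisfies
$$I(X;\Pi|O)\le I(X;\Pi,\mathcal T\cap\Omega\,|\,F,\Omega)=I(X;\Pi|F,\Omega)\le\mathcal I_0+\mathcal I_1+o(n).$$
The equality holds because $\mathcal T\cap\Omega$ is generated from $\mathcal G^1\cap\Omega$. The last step holds because $\mathcal G^0$ and $\mathcal G^1$ are independent given $(X,F)$.

For the second term, apply Lemma 1 to the observer who sees $\Omega$, $Y_\Omega$ and $X_{\Omega^c}$. This observer has $c_J=0$, so $H(L|O,\Pi,X_{\mathcal S\cap\Omega})=o(n)$. The bits of $X_{\mathcal S\cap\Omega}$ on $\mathcal T$ already belong to $O$. Therefore
$$H(L|O,\Pi)\le\delta\,\mathbb E|\mathcal S\setminus\mathcal T|+o(n).$$

Write $e=[(1-\delta)\lambda n+\mathcal I_0+\mathcal I_1]/\delta$ and $m=\mathbb E|\mathcal G^0\setminus\mathcal G^1|$. We have shown that $H(L)\le\mathbb E|\mathcal S\setminus\mathcal T|+e+o(n)$. Since $\mathbb E|\mathcal G^\theta|=pn+o(n)$, the two cases read
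$$k\le an-\Delta m+e+o(n),\qquad 2k\le an+\epsilon_2m+e+o(n).$$
Adding these with weights $\epsilon_2$ and $\Delta$ gives $(\epsilon_3+\Delta)k\le\epsilon_3(an+e)+o(n)$, which implies the lemma. ∎

It remains to bound $\mathcal I_\theta$. We work under $\Theta=\theta$. Write $\langle u_i\rangle=\frac1n\sum_i\mathbb E|u_i|$, and let $Z_{-i}$ be $Z$ without its $i$th entry. For a window of density $r\in[0,1]$ and $b\in\{0,1\}$, define
$$O_i=(F,Z_{-i},\Omega\setminus\{i\},Y_{\Omega\setminus\{i\}}),\qquad \beta_i^b=\mathbb E\big[(-1)^{X_i}\mathbf 1\{G_i=b\}\,\big|\,O_i,X^{i-1}\big].\tag{7}$$
We need only $r=0$ here. The general case is used in Section IV.

**Lemma 3.** *With $\eta=\sqrt{2(\lambda+2r)}$, uniformly in $r$,*
$$\langle\epsilon_3\beta_i^1+\epsilon_2\beta_i^0\rangle\le\eta+o(1),\qquad\langle\epsilon_2\beta_i^0\rangle\le\eta+o(1).$$

*Proof:* We have $H(Y_\Omega|\Omega)\le2rn$. Hence (3) and the chain rule give
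$$\sum_iH(X_i|O_i,X^{i-1},Z_i)\ge(a+d-\lambda-2r)n-o(n).$$
Let $u_i=\mathbb E[(-1)^{X_i}|O_i,X^{i-1},T_i=0]$. The $i$th summand equals $\mathbb E[(1-T_i)h(\frac{1+u_i}2)]$. Now $\Pr[T_i=0]=a+d$ and $1-h(\frac{1+u}2)\ge u^2/2$, so the Cauchy–Schwarz inequality gives $\langle(1-T_i)u_i\rangle\le\eta+o(1)$. Moreover,
$$\mathbb E|(1-T_i)u_i|=\mathbb E|\epsilon_3\beta_i^1+\epsilon_2\beta_i^0|.$$
This proves the first claim. The second follows in the same way from the second line of (3), using the event $\{T_i=G_i=0\}$, which has probability $d$. ∎

Take $r=0$. Since $1-h(\frac{1+u}2)\le|u|$,
$$\begin{aligned}
\tfrac1nI(X;\mathcal T|F)&\le\tfrac1n\sum_i\big[1-H(X_i|O_i,X^{i-1},T_i)\big]\\
&\le\langle\epsilon_3\beta_i^1+\epsilon_2\beta_i^0\rangle+\langle(1-\epsilon_3)\beta_i^1+(1-\epsilon_2)\beta_i^0\rangle\\
&\le\sqrt{2\lambda}/\epsilon_2+o(1).
\end{aligned}\tag{8}$$
In the last step, the second expression was written as a combination of the two in Lemma 3, with coefficients $(1-\epsilon_3)/\epsilon_3$ and $\Delta/(\epsilon_2\epsilon_3)$.

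We now pass from Eve's noisy view of the whole pattern to an exact view of a small part of it.

**Lemma 4.** $\ \mathcal I_\theta\le I(X;\mathcal T|F)+2n\delta(\delta/\Delta^2)^{1/3}$.

*Proof:* Let $\tilde G_i$ equal $G_i$ on the window of density $\delta$ and be erased elsewhere. Put $Q_i=(F,\tilde G^{i-1},T_{i+1}^n)$. Replacing one coordinate at a time, as in the Csiszár–Körner identity [9], gives
$$\mathcal I_\theta-I(X;\mathcal T|F)=\sum_i\big[\delta I(X;G_i|Q_i)-I(X;T_i|Q_i)\big].$$
Let $t_i=\mathbb E\big|\Pr[G_i=1|X,Q_i]-\Pr[G_i=1|Q_i]\big|$. From $|h(x)-h(y)|\le h(|x-y|)$ and concavity, $I(X;G_i|Q_i)\le h(t_i)\le2\sqrt{t_i}$. Since $\Pr[T_i=0|G_i,X,Q_i]=\epsilon_2+\Delta G_i$, Pinsker's inequality gives $I(X;T_i|Q_i)\ge2\Delta^2t_i^2$.

Each summand is thus at most $2\delta\sqrt{t_i}-2\Delta^2t_i^2$. This is positive only if $\sqrt{t_i}<(\delta/\Delta^2)^{1/3}$. ∎

Lemmas 2 and 4 and inequality (8), with $R=C$, prove (2).

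Now consider a channel in $\mathcal P$. By (5), $C<a$. If $\lambda=0$, letting $\delta\to0$ in (2) gives $\frac12(a+d)\le R^*$. This contradicts (1), because $d>\epsilon_2g^*$. Hence $C<\frac12(a+d)$. Finally, $\epsilon_1(2-\epsilon_2)\ge\epsilon_1(\epsilon_3+\Delta)>a$, so $\frac12(a+d)<\epsilon_1$. Therefore $C<\bar C$. ∎

### C. Proof of Theorem 2

Fix $0<R<\min\{R_0,R_1,R_2,R_3/2\}$ and a small $\gamma>0$. Put
$$k=\lfloor nR\rfloor,\qquad \ell_0=wh(1/3),\qquad \ell_1=2w/3 .$$
All matrices below are independent, uniformly random over $\mathbb F_2$, and announced by Alice. The protocol has five steps.

1. *The secret bit,* following [5]. Alice sends $\lceil\sqrt n\rceil$ uniform bits in extra channel uses. Bob announces which ones he received, and $S_0$ denotes their parity. He draws a uniform bit $\Xi$ and announces $S_0\oplus\Theta\oplus\Xi$. Alice recovers $S=\Theta\oplus\Xi$.

2. *Labels.* Alice sends a uniform $X\in\{0,1\}^n$. Bob labels the positions independently and announces the sequence $\Lambda$ of labels.
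   - A received position is labelled $\Xi$ with probability $g/p$, "mixed" with probability $w/(3p)$, and "common" otherwise.
   - An erased position is labelled $1-\Xi$ with probability $g/\epsilon_1$, "mixed" with probability $2w/(3\epsilon_1)$, and "unused" otherwise.

3. *Guesses.* At a mixed position, Bob sets $B_i=G_i$. He sets $U_i=X_i$ if the position was received, and draws $U_i$ uniformly otherwise. At all other positions, $U_i=B_i=0$. He announces $\Phi_0U$, where $\Phi_0$ has $\lfloor n(\ell_0+\gamma)\rfloor$ rows. Alice decodes $U$ and finds the set $\mathcal A$ of mixed positions with $U_i=X_i$.

4. *A second pattern,* by the exchange of [6]. Alice draws $D$ uniformly among the binary vectors supported on $\mathcal A$. She announces $\Phi_1D$, where $\Phi_1$ has $\lfloor n(\ell_1+\gamma)\rfloor$ rows. Bob replies with $\Phi_1B\oplus\Xi\,\Phi_1D$. Alice solves for $B^{(0)}=B\oplus\Xi D$, which is supported on $\mathcal A$, and sets $B^{(1)}=B^{(0)}\oplus D$.

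5. *Encryption.* For $b=0,1$, let $W_b$ consist of $U$, $B^{(b)}$, and the vector that equals $X$ at positions labelled $b$ or "common" and is zero elsewhere. Alice announces $K_{b\oplus S}\oplus\Psi_bW_b$, where $\Psi_b$ has $k$ rows.

If $w=0$, we set $U=B^{(0)}=B^{(1)}=0$ and omit steps 3 and 4. What remains is a pattern protocol.

*Correctness.* We have $H(U_i|X_i,\Lambda_i)=\ell_0$, so Slepian–Wolf decoding in step 3 fails with exponentially small probability [9]. The size of $\mathcal A$ concentrates at $n\ell_1$, so the same holds for the linear system in step 4. Since $B^{(\Xi)}=B$, Bob knows $W_\Xi$ and recovers $K_{\Xi\oplus S}=K_\Theta$.

Changes of order $o(1/n)$ in total variation do not affect the limits in Definition 1. We may therefore assume that Alice always obtains the correct $U$ and $B^{(0)}$.

*Privacy at Alice.* Labels $0$ and $1$ each occur with probability $g$. A mixed position is received, guessed correctly, or guessed wrongly, each with probability $\frac13$. Hence the law of $(X,\Lambda,U)$ does not depend on $\Xi$.

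Given $(X,\Lambda,U,D,\Xi)$, the vector $B$ is uniform among those supported on $\mathcal A$, and so is $B^{(0)}$. Alice's view of steps 2–4 is therefore independent of $\Xi$. She learns nothing about $\Theta$ from $S=\Theta\oplus\Xi$.

*Entropy calculation.* Fix $\Xi$, and write $W=W_\Xi$, $W'=W_{1-\Xi}$ and $B'=B\oplus D$. These variables, together with $Y$, $Z$ and $\Lambda$, are i.i.d. across positions.

Condition on position $i$ being mixed, and let $A_i=\mathbf 1\{U_i=X_i\}$. Then $B'_i-A_i-B_i-T_i$ is a Markov chain, and these four variables are jointly independent of $X_i$. Moreover,
$$H(A_i)=h(\tfrac13),\quad H(B_i|A_i)=H(B_i'|A_i)=\tfrac23,\quad I(B_i;T_i)=I_1,\quad I(A_i;T_i)=I_2 .$$
Let $Q$ be $B_i$, $B_i'$ or the pair. If Eve sees $X_i$, then $U_i$ is equivalent to $A_i$. Otherwise $U_i$ is uniform given $Q$. Consequently,
$$H(U_i,Q|Z_i)-H(A_i,Q)=\Pr[T_i=0]\big(1-H(A_i|Q,T_i=0)\big)-I(A_i,Q;T_i).\tag{9}$$
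Either of $B_i=1$ and $B_i'=1$ forces $A_i=1$. Also $H(A_i|B_i=0)=1$ and $H(A_i|B_i',B_i=0)=\frac34h(\frac13)$, and $\frac23\big(1-\frac34h(\frac13)\big)=\kappa$. We obtain the following values.

| $Q$ | $H(A_i,Q)$ | Right side of (9) |
|---|---|---|
| $B_i$ | $h(\frac13)+\frac23$ | $\epsilon_3/3-I_1$ |
| $B_i'$ | $h(\frac13)+\frac23$ | at least $(\epsilon_2+\epsilon_3)/6-I_2$ |
| $(B_i,B_i')$ | $h(\frac13)+\frac43$ | $\epsilon_3/3+\kappa\epsilon_2-I_1$ |

When $I_1\le\epsilon_3/6$, the last entry is at least $(\epsilon_2+\epsilon_3)/6$.

Now average over the labels, and put $V=(Z,\Lambda)$. A position labelled "common" or $\Xi$ contributes $\epsilon_3$ to each source that contains it, and one labelled $1-\Xi$ contributes $\epsilon_2$. This gives
$$\begin{aligned}
\tfrac1nH(W|V)&=R_1+\ell_0+\ell_1, & \tfrac1nH(W,B'|V)&\ge R_1+\ell_0+2\ell_1,\\
\tfrac1nH(W'|V)&\ge R_2+\ell_0+\ell_1, & \tfrac1nH(W',B|V)&\ge R_2+\ell_0+2\ell_1,\\
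\tfrac1nH(W,W'|V)&=R_3+\ell_0+2\ell_1 .
\end{aligned}\tag{10}$$

*Security and privacy at Eve.* We use Lemma 5 of Appendix A and its notion of entropy level. Given $\Xi$, Eve's view of steps 2–4 is equivalent to
$$\tilde V=(V,\Phi_0,\Phi_1,\Phi_0U,\Phi_1B,\Phi_1B').$$
By the first row of (10) and parts 1 and 3 of the lemma, $W$ has level $R_1+\ell_0+\ell_1-\gamma$ given $(V,\Phi_1,\Phi_1B')$. By part 2, it has level $R_1-3\gamma$ given $\tilde V$. The second row likewise gives level $R_2-3\gamma$ for $W'$. The third row and part 2 give level $R_3-3\gamma$ for the pair.

For small $\gamma$, part 4 shows that the two pads are exponentially close to jointly uniform given $(\tilde V,\Xi,\Psi_0,\Psi_1)$. Given $\Xi$, steps 2–4 are independent of $(K_0,K_1,\Theta)$ and of step 1. The ciphertexts may therefore be replaced by independent uniform strings.

In step 1, Eve misses a bit of the parity except with probability at most $(1-a)^{\sqrt n}$. When she does, the announced bit is uniform and independent of $(K_0,K_1,\Theta)$ and of the rest of her view. The rest of her view is itself independent of $(K_0,K_1,\Theta)$. Hence $I(K_0,K_1,\Theta;V_E)\to0$.

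*Security at Bob.* At a mixed position, $U_i$ is independent of $(B_i,B_i')$, and $H(B_i'|B_i)=\kappa+\frac23$. Hence
$$\tfrac1nH(W'|Y,\Lambda,U)=R_0+\ell_1 .$$
Before step 5, Bob's only further information about $W'$ is $\Phi_1D$. By Lemma 5, $W'$ has level $R_0-\gamma>R$ given his view, and its pad is exponentially close to uniform. The other pad is a function of his view and $\Psi_\Xi$. Thus $I(K_{1-\Theta};V_B)\to0$. ∎

### D. Proof of Theorem 3

The case $\Delta\le0$ is settled in [5], so let $\Delta>0$. We apply Theorem 2 with $w=0$, noting that $g^*<p$.

- If $\epsilon_1\le g^*$, take $g=\epsilon_1$. By (1), $R_2\ge R^*\ge R_3/2=\frac12(a+d)$, so the rate is $\bar C$.
- If $\epsilon_1>g^*$, take $g=g^*$. The rate is $R^*$. When $\epsilon_2=0$, this is $a/2=\bar C$.

Together with Theorem 1, this proves part 1. It also shows that $C_{\rm pat}\ge R^*$ in $\mathcal P$.

For the reverse inequality, consider a pattern protocol with at most $\ell=o(n)$ exceptional bits. Let $P$ be its law under $\Theta=\theta$. Let $P'$ be the law obtained by replacing the exceptional bits with fair coins, so that $P\le2^\ell P'$.

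For a fixed transcript, $P'$ factors into a function of $(K_0,K_1,M,X)$ and a function of $(N,\mathcal G)$. Thus $X$ and $\mathcal G$ are independent given $F$ under $P'$, and
$$I(X;\mathcal G|F,\Theta=\theta)\le D(P\|P')\le\ell .$$
Lemma 2 with $\delta=1$ now gives $C_{\rm pat}\le R^*$.

Suppose next that $\epsilon_3<1$ and $\Gamma>0$. Then $I_1<(\kappa-\frac16)\epsilon_2<\epsilon_3/6$, so Theorem 2 allows $w>0$. At $(g,w)=(g^*,0)$, both feasibility constraints are strict, $R_0$ and $R_1$ exceed $R^*$, and $R_2=R_3/2=R^*$. Take a small $w>0$, and let $g$ solve the linear equation $R_2=R_3/2$. Since
$$\epsilon_2R_2+\Delta R_3=a\epsilon_3+w\Gamma,$$
the resulting rate is $R^*+w\Gamma/(\epsilon_3+\Delta)>R^*$. This proves part 2.

Finally, for fixed $\epsilon_3\in(0,1)$, Taylor's formula gives $I_1,I_2=O(\Delta^2)$. Since $\kappa>\frac16$, we have $\Gamma>0$ for all small $\Delta>0$. This proves part 3. ∎

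## IV. The Capacity Near Independent Erasures

For $\epsilon_1=\frac12$ and $\Delta>0$, the bounds of [5] are $\epsilon_2/2$ and $\epsilon_2/2+\Delta/4$. We show that the lower one is correct to first order, even for unrestricted protocols.

**Theorem 4.** *If $\epsilon_1=\frac12$ and $0<\epsilon_2<\epsilon_3$, then*
$$\frac{\epsilon_2}2\le C\le\frac{\epsilon_2}2+12\left(\frac{\Delta}{\epsilon_3}\right)^{5/4}.$$

*Proof:* The lower bound is Theorem 2 with $g=\frac12$ and $w=0$. For the upper bound we may assume $s:=\Delta/\epsilon_3\le\frac14$, since otherwise it exceeds $1$. Take $R=C$, so that $\lambda\le\Delta/2$, and work under $\Theta=1$.

We first compare $Z$ with $Z^+$, one coordinate at a time. Put $Q_i=(F,Z^{i-1},(Z^+)_{i+1}^n)$ and
$$\zeta_i=\log\frac{P(K_0|Q_i,X_i)}{P(K_0|Q_i)}=\log\frac{P(X_i|K_0,Q_i)}{P(X_i|Q_i)}.$$
Bound $H(K_0|Q_i,Z_i)$ by the cross entropy of the predictor that uses $P(K_0|Q_i,X_i)$ if $T_i=1$ and $P(K_0|Q_i)$ otherwise. This yields
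$$H(K_0|Q_i,Z_i)-H(K_0|Q_i,Z_i^+)\le\mathbb E[(1-T_i-\epsilon_2)\zeta_i]=\Delta\,\mathbb E[G_i\zeta_i].$$

Let $\phi_i=G_i(-1)^{X_i}$. The inequality $\ln x\le x-1$ gives
$$\begin{aligned}
\mathbb E\big[G_i\ln(2P(X_i|K_0,Q_i))\big]&\le\mathbb E\big|\mathbb E[\phi_i|K_0,Q_i]\big|,\\
\mathbb E\big[\big(-\ln(2P(X_i|Q_i))\big)^+\big]&\le\tfrac12\,\mathbb E\big|\mathbb E[(-1)^{X_i}|Q_i]\big|.
\end{aligned}$$

If the window in (7) has density $r\ge s$, then $Q_i$ can be simulated from $O_i$. Indeed, for each $j\in\Omega\cap\mathcal G$ with $j>i$, replace $Z_j$ by $X_j$ with probability $s/r$. The erasure probability on $\mathcal G$ becomes $\epsilon_3(1-s)=\epsilon_2$. Summing over $i$, and using secrecy against Eve, (4) and Jensen's inequality, we get
$$C\le\frac{\epsilon_2}2+\frac{\Delta}{\ln2}\Big(\big\langle\mathbb E[\phi_i|K_0,O_i]\big\rangle+\tfrac12\langle\beta_i^0+\beta_i^1\rangle\Big)+o(1).\tag{11}$$

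We choose $r$ by the averaging argument of [10]. The function $\psi(r)=I(K_0;Y_\Omega|F,Z,\Omega)$ has derivative $\sum_i\iota_i$, where $\iota_i=I(K_0;Y_i|O_i,Z_i)\ge0$. Correctness and secrecy give $I(K_1;V_B|F,Z,K_0)\ge k-o(n)$. Hence, by Lemma 1,
$$\psi(1)\le an-k+o(n)\le\Delta n/2+o(n).$$
Some $r\in[s,s+\sqrt s]$ therefore satisfies $\langle\iota_i\rangle\le\sqrt s/2+o(1)$. For this $r$, Lemma 3 holds with $\eta\le2.6\,s^{1/4}$.

Since $\phi_i$ is a function of $Y_i$ and $|\phi_i|\le1$, Pinsker's inequality gives
$$\begin{aligned}
\epsilon_3\,\mathbb E\big|\mathbb E[\phi_i|K_0,O_i]\big|&=\mathbb E\big|(1-T_i)\,\mathbb E[\phi_i|K_0,O_i,Z_i]\big|\\
&\le\mathbb E\big|(1-T_i)\,\mathbb E[\phi_i|O_i,Z_i]\big|+\sqrt{2\iota_i}\\
&\le\epsilon_3\,\mathbb E|\beta_i^1|+\sqrt{2\iota_i}.
\end{aligned}$$
Up to $o(1)$, Lemma 3 gives $\epsilon_3\langle\beta_i^1\rangle\le2\eta$ and $\langle\beta_i^0+\beta_i^1\rangle\le\eta/\epsilon_2\le4\eta/(3\epsilon_3)$. Substituting in (11) and letting $n\to\infty$,
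$$C\le\frac{\epsilon_2}2+\frac{s}{\ln2}\left(\tfrac83\cdot2.6+1\right)s^{1/4}\le\frac{\epsilon_2}2+12s^{5/4}.\qquad∎$$

We specialize the theorem to a family in which only the correlation varies.

**Corollary 1.** *Fix $\epsilon\in(0,1)$. Let $\epsilon_1=\frac12$, $\epsilon_2=\epsilon-t$ and $\epsilon_3=\epsilon+t$ with $|t|<\min\{\epsilon,1-\epsilon\}$, so that Eve's erasure probability is $\epsilon$ for all $t$. Then $C=\epsilon/2$ at $t=0$, $C<\epsilon/2$ for $t\ne0$, and*
$$C=\frac{\epsilon-|t|}{2}+O(|t|^{5/4})\qquad\text{as }t\to0 .$$

*Proof:* For $t\le0$, we have $C=\bar C=(\epsilon+t)/2$ by [5]. For $t>0$, the channel is in $\mathcal P$ and $\bar C=\epsilon/2$, so Theorems 1 and 4 apply. ∎

Along this family, the secret key capacity $a=(\epsilon+t)/2$ increases with $t$. The wiretapped OT capacity instead peaks at independence.

## V. Conclusions

On an open set of binary erasure channels, reaching the 1-private wiretapped OT capacity requires more than $o(n)$ of Bob's public bits to depend on his received values. We also determined exactly when the upper bound of [5] is tight, and found the capacity to first order near independent erasures for $\epsilon_1=\frac12$. We have not determined the exact value of $C$ inside $\mathcal P$, nor whether $C>C_{\rm pat}$ holds throughout $\mathcal P$.

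## Appendix A: Hashing with Side Information

We say that $W$ has *(entropy) level $\alpha$ given $V$* if, for every $\nu>0$, the probability that $P(W|V)>2^{-n(\alpha-\nu)}$ is exponentially small in $n$. The following facts are standard, and part 4 is a form of the distributed leftover hash lemma [11]. All matrices are uniformly random and independent of the other variables.

**Lemma 5.**

1. *An i.i.d. pair of sequences over finite alphabets has level $\frac1nH(W|V)$.*
2. *Adding to $V$ a variable with at most $2^{n\ell}$ values lowers the level by at most $\ell$.*
3. *Suppose that $W$ has level $\alpha$ and $(W,B)$ has level $\alpha+\ell$ given $V$. If $\Phi$ has $\lfloor n\ell\rfloor$ rows, then $W$ has level $\alpha$ given $(V,\Phi,\Phi B)$.*
4. *Let $\Psi,\Psi'$ have $k\le nR$ rows. If $W$ has level above $R$ given $V$, then $\Psi W$ is exponentially close to uniform given $(V,\Psi)$. If also $W'$ has level above $R$ and $(W,W')$ has level above $2R$, then $(\Psi W,\Psi'W')$ is exponentially close to uniform given $(V,\Psi,\Psi')$.*

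*Proof:* Part 1 is the Chernoff bound.

For part 2, let $Q$ be the added variable. Then $P(W|V,Q)\le P(W|V)/P(Q|V)$, and the denominator is below $2^{-n(\ell+\nu)}$ with probability at most $2^{-n\nu}$.

For part 3, write
$$P(W|V,\Phi,\Phi B)=\frac{P(W,\Phi B|V,\Phi)}{P(\Phi B|V,\Phi)}.$$
Given $(W,B,V)$, the mean of the numerator over $\Phi$ is at most $P(W,B|V)+2^{-\lfloor n\ell\rfloor}P(W|V)$. Apply Markov's inequality to the numerator, and bound the denominator as in part 2.

For part 4, fix a small $\nu>0$. Discard the outcomes at which $P(W|V)$ or $P(W'|V)$ exceeds $2^{-k-n\nu}$, or $P(W,W'|V)$ exceeds $2^{-2k-n\nu}$. Their total probability is exponentially small. For a fixed value of $V$, let $q$ be the remaining mass.

Distinguishing whether two independent samples agree in neither, one or both components, we find that the mean collision probability of the hashed pair is at most $2^{-2k}(q^2+3\cdot2^{-n\nu})$. By the Cauchy–Schwarz inequality, its mean $L_1$ distance from $q$ times the uniform law is at most $\sqrt{3\cdot2^{-n\nu}}$. The case of a single source is proved in the same way. ∎
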